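# Learning Path Queries on Graph Databases from a Single Example

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to identify a path query from nodes of a graph database that a user has labeled as positive or negative. Bonifati, Ciucanu, and Lemay proved that the queries of size at most $n$ are learnable with abstain from polynomially many examples. Their algorithm must be given $n$ and is polynomial only when $n$ is a constant. We prove that one algorithm learns *all* path queries, with no size bound. It identifies a query of size $n$ on a graph $G$ in time $O(n|G|)$, the standard cost of evaluating that query. The characteristic sample is a *single negative example* in a graph of at most $n$ nodes, and it remains characteristic under any consistent addition of nodes, edges, and examples. On acyclic graphs, two examples suffice within the same time, under a weaker form of robustness. Finally, we show that the number of nodes in the first result and the number of examples in both are optimal. So is the running time, for efficiently constructible samples, under the Orthogonal Vectors hypothesis.

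## 1. INTRODUCTION

Many questions about a graph database ask which nodes start a path of a given shape. For instance, take a graph of software packages whose edges record dependencies (*dep*), dependencies used only for testing (*test*), and security alerts (*alert*). The packages exposed to an alert in production are selected by the *path query*

$$q = dep^*\cdot alert.$$

A user who cannot write this expression may still be able to say which packages she wants in the result. Suppose that the database contains the fragment in Figure 1 and that she rejects $P_1$.

$$P_1\xrightarrow{dep}P_1,\qquad P_1\xrightarrow{test}P_2,\qquad P_2\xrightarrow{dep,\ test,\ alert}P_2$$

*Figure 1: A fragment of a dependency graph.*

Every word with no prefix in the language of $q$ can be read from $P_1$. Hence $q$ is the most general query that agrees with this one label. The difficulty is to exploit this fact inside a large database. There, $P_1$ and $P_2$ have many other outgoing edges with the same labels, and nothing marks the useful ones. We show that recovering a query from a node that merely has all these paths is PSPACE-hard. Yet the presence of the fragment, however well hidden, makes the task as cheap as evaluating the query.

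This learning problem is due to Bonifati, Ciucanu, and Lemay [5]. Their main result [5, Theorem 3.5] is that the queries whose canonical DFA has at most $n$ states are learnable with abstain in polynomial time and data, by an algorithm whose path-length parameter is set to $2n+1$. That algorithm may examine on the order of $|\Sigma|^{2n+1}$ words per positive node, where $\Sigma$ is the alphabet. We know of no later improvement of this theorem. Our contributions, summarized in Table 1, are as follows.

- We give a parameter-free algorithm that learns every path query of size $n$ from one example in time $O(n|G|)$ (Theorem 3.5). The guarantee holds on every graph that contains the characteristic one.
- We show that two examples suffice when the characteristic graph must be acyclic (Theorem 4.1).
- We prove matching lower bounds on the number of examples, the number of nodes in Theorem 3.5, and, conditionally, the running time (Section 5).

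| | Bonifati et al. [5] | Theorem 3.5 | Theorem 4.1 |
|---|---|---|---|
| Bound on the query size | given and constant | none | none |
| Time to identify the query | exponential in $n$ | $O(n\lvert G\rvert)$ | $O(n\lvert G\rvert)$ |
| Labeled nodes | polynomial in $n$ | 1 | 2, in an acyclic graph |
| Graphs covered by the theorem | the characteristic graph | all its supergraphs | supergraphs with no new edge leaving its nodes |

*Table 1: Summary of learnability results.*

As in [5], the characteristic graph depends on the query, and the learner may abstain on other inputs.

**Organization.** Section 2 fixes the notation. Section 3 contains the framework, the algorithm, and the main theorem. Section 4 treats acyclic examples, Section 5 the lower bounds, and Section 6 concludes. The appendix removes the size bound for queries of higher arity.

### Related work

Characteristic samples go back to Gold [9] and were studied systematically by de la Higuera [7]. The learner of [5] extracts a short word from each positive node and generalizes these words as RPNI does [16]. Its characteristic sample already uses one negative node to exclude many short words. We draw all the information from such a node, and so avoid the search for positive words. Examples that stand for infinitely many words have also been used to characterize temporal formulas [18]. The complexity of fitting graph queries to arbitrary examples is studied in [3, 4, 5].

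Our characteristic graph is the automaton of the words that have no prefix in the query language. Turning automata into such *duals* is a known idea, see Erdős, Tardif, and Tardos [8]. Dualities are linked to most general fitting conjunctive queries in [17].

The condition under which our learner succeeds is a form of *history-determinism*. An NFA with this property can be recognized and pruned to a DFA in quadratic time [2, 14], see [13, Theorem 3.7]. Combined with duals, this would give a learner that is polynomial but not linear in the database, although we have not seen the combination stated. Our main tool is instead a linear order on the tries that unfold from the nodes. It gives time linear in the database, and it also applies to acyclic examples, which exhibit only a finite part of the language. It builds on the level-by-level numbering used for tree isomorphism [1] and DFA minimization [15], and on the reconstruction of a DFA from all short words [19].

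Our lower bounds use the standard argument that two concepts cannot both fit each other's characteristic samples [7, 10]. They also use the usual encoding of Orthogonal Vectors as query evaluation (see, e.g., [6]).

## 2. GRAPH DATABASES AND QUERIES

**Words.** The alphabet $\Sigma$ is part of the input, and its symbols are identified with $1,\dots,|\Sigma|$. For a language $K$, we write $K^{\le j}$ for its words of length at most $j$. The *residual* of $K$ by a word $u$ is $u^{-1}K=\{v\mid uv\in K\}$.

**Graphs.** A graph $G=(V,E)$ has a finite set of nodes $V$ and edges $E\subseteq V\times\Sigma\times V$. Its size is $|G|=|V|+|E|+|\Sigma|$. If $(x,a,y)\in E$, then $y$ is an *$a$-successor* of $x$ and the label $a$ *leaves* $x$. The set $paths_G(x)$ consists of the words spelled by walks from $x$, including $\varepsilon$. For a set of nodes we take the union. A *homomorphism* is a map on nodes that preserves labeled edges. Running times refer to the usual RAM model.

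**Path queries.** A query $q$ is given by a regular language $L(q)$. It *selects* $x$ if $L(q)\cap paths_G(x)\ne\emptyset$. Following [5], we identify equivalent queries and take $L(q)$ prefix-free. The size $|q|$ is the number of states of the canonical DFA of $L(q)$, which has no dead state. We also admit the empty query, of size 1. A reader who prefers to exclude it may replace that answer by *null*.

Let
$$K_q=\{w\in\Sigma^*\mid \text{no prefix of } w \text{ is in } L(q)\}.$$
This language is prefix-closed and determines $q$. It is empty only for $q=\varepsilon$. A node $x$ is *not* selected by $q$ iff $paths_G(x)\subseteq K_q$. We write $p\sqsubseteq q$ if $K_q\subseteq K_p$, in which case $q$ selects every node that $p$ selects.

**Templates and duals.** A *template* $H$ is a graph with a root from which all nodes are reachable, and in which each node has at most one $a$-successor for each $a$. We write $paths(H)$ for the paths of the root. Adding a final state and directing all missing edges to it gives a DFA for a query $q_H$ with $K_{q_H}=paths(H)$.

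For $q\neq\varepsilon$, the *dual* $D_q$ is the template whose nodes are the nonempty residuals of $K_q$. Its root is $K_q$, and it has an edge $(R,a,a^{-1}R)$ whenever $a\in R$. Thus $paths(D_q)=K_q$.

The number $m$ of nodes of $D_q$ is at most $|q|$. This is clear for the empty query. Otherwise, for $u\in K_q$, the residual $u^{-1}K_q$ is determined by $u^{-1}L(q)$, which is empty or is the language of one of the $|q|-1$ non-final states.

We use Moore's theorem [15]: inequivalent states of a complete DFA with $N$ states are distinguished by a word of length at most $N-2$. In particular, distinct nodes of $D_q$ differ on a word of length less than $m$.

**Carrying a language.** Let $K$ be nonempty and prefix-closed. A node $x$ *carries* $K$ if there is a map $f:K\to V$ with
$$f(\varepsilon)=x\quad\text{and}\quad (f(u),a,f(ua))\in E\ \text{ for all } ua\in K.$$
This implies $K\subseteq paths_G(x)$. The converse fails, for instance when the paths $ab$ and $ac$ must use different $a$-edges. Carrying passes to nonempty prefix-closed subsets of $K$ and is preserved by homomorphisms. The root of a template $H$ carries $paths(H)$.

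The next lemma uses the standard product construction and the counter technique for simulations [11].

**Lemma 2.1** *Given $G$ and a template $H$ with $k$ nodes, one can compute in time $O(k|G|)$ the nodes selected by $q_H$ and the nodes that carry $paths(H)$.*

PROOF. Form the product graph, with an $a$-edge from $(s,x)$ to $(s',y)$ when $(s,a,s')$ is an edge of $H$ and $(x,a,y)\in E$. It has $k|V|$ nodes and at most $k|E|$ edges. Let $s_u$ be the node of $H$ reached from the root by $u$.

The query $q_H$ selects $x$ iff $(s_\varepsilon,x)$ reaches a pair $(s,y)$ such that some label leaves $y$ but not $s$. One backward search finds all these $x$.

For the second task, repeatedly delete any pair $(s,x)$ that has no remaining $a$-successor for some label $a$ leaving $s$. If $(s_\varepsilon,x)$ survives, we build $f$ by induction on the length of words, staying among the surviving pairs. Conversely, if $f$ exists, no pair $(s_u,f(u))$ is ever deleted.

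The initial deletions are found by comparing the numbers of labels leaving $s$ and $(s,x)$. The later ones are found by keeping a successor count for each pair and each label leaving it. Each product edge is handled a constant number of times. ▫

## 3. LEARNING FROM ONE EXAMPLE

We first strengthen the notion of learnability (Section 3.1). We then describe the algorithm (Section 3.2) and prove that it meets the stronger notion (Section 3.3).

### 3.1 Learning framework

A *sample* on $G$ is a set $S\subseteq V\times\{+,-\}$, with positive nodes $S_+$ and negative nodes $S_-$. A query is *consistent* with $S$ if it selects all of $S_+$ and none of $S_-$. A *learner* is a deterministic algorithm that maps $(G,S)$ to the canonical DFA of a query or to *null*.

A pair $(G,S)$ *extends* $(G_0,S_0)$ if some injective homomorphism $h:G_0\to G$ satisfies $(h(x),\alpha)\in S$ for all $(x,\alpha)\in S_0$. The extension is *conservative* if every edge leaving a node in the image of $h$ is the image of an edge of $G_0$.

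**Definition 3.1** *A learner is:*

1. **Sound with abstain** *if every query that it returns is consistent with its input.*
2. **Robustly complete** *if every query $q$ is consistent with some* characteristic pair *$(G_q,CS_q)$, of size polynomial in $|q|+|\Sigma|$, such that the learner returns $q$ on every extension of this pair consistent with $q$.*
3. **Conservatively complete** *if the same holds for conservative extensions.*

Robust completeness implies conservative completeness. Both imply the completeness of [5, Definition 3.4], where the sample may grow but the graph stays equal to $G_q$. That weaker condition alone would allow an unlabeled part of $G_q$ to spell out the answer. Abstention remains necessary unless P = PSPACE, since the existence of a consistent query is PSPACE-complete [5, Lemma 3.2].

It is remarked in [5] that a graph with a characteristic subgraph is again characteristic. If new edges may leave old nodes, however, their algorithm does not have this property, whichever characteristic pairs are chosen. Take $q=c+a\cdot b$ and add a $c$-edge from every positive node to a fresh node. The sample remains consistent with $q$. The algorithm picks a shortest consistent path for each positive node, so it now picks only words of length at most 1. Merging states in their prefix tree cannot produce $q$.

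### 3.2 Learning algorithm

The algorithm looks for the dual behind the negative nodes. At each step it must choose among successors with the same label, and comparing all pairs of nodes would take quadratic time. We avoid this by placing all nodes in one linear order. There are three steps: *ranking* the nodes, *extracting* a template, and *checking* it.

**Ranking the nodes.** A *trie* is a finite, nonempty, prefix-closed language. For distinct finite languages $T,T'$, write $T\prec T'$ if the first word of their symmetric difference, in dictionary order, belongs to $T'$. This is the lexicographic order on characteristic vectors, so it is a linear order that extends strict inclusion. Two distinct tries compare as $a^{-1}T$ and $a^{-1}T'$ do, where $a$ is the least symbol for which these residuals differ.

Let $T_j(x)$ be the $\prec$-greatest trie contained in $\Sigma^{\le j}$ that $x$ carries. Let the *rank* $r_j(x)\in\{1,\dots,|V|\}$ be its position, in increasing order, among the distinct tries $T_j(y)$, $y\in V$. The tries may be exponentially large, and we only compute their ranks.

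**Lemma 3.2** *We have $T_0(x)=\{\varepsilon\}$ and, for every symbol $a$,*
$$a^{-1}T_{j+1}(x)=\max\nolimits_\prec\{T_j(y)\mid (x,a,y)\in E\},\tag{1}$$
*where an empty maximum is $\emptyset$. For $\ell\ge1$, the ranks $r_0,\dots,r_\ell$ can be computed in time $O(\ell|G|)$.*

PROOF. A node $x$ carries a trie $T$ iff, for each symbol $a\in T$, some $a$-successor of $x$ carries $a^{-1}T$. The choices for different symbols are independent. Hence the greatest trie makes the greatest choice for each symbol, which is (1).

Given $r_j$, associate a string of integers with each node $x$. For each label $a$ leaving $x$, in increasing order, write $|\Sigma|+1-a$ and then the largest $r_j(y)$ over the $a$-successors $y$ of $x$.

These strings compare in dictionary order as the tries $T_{j+1}$ do. Indeed, equal tries give equal strings by (1). Otherwise, let $a$ be the least symbol at which the residuals of $T_{j+1}(x)$ and $T_{j+1}(x')$ differ. The strings agree on the entries for smaller labels. If $a$ leaves both nodes, the two ranks decide both comparisons. If $a$ leaves only $x'$, the string of $x$ ends or continues with a smaller integer, so $x$ is smaller in both orders.

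The strings have total length at most $2|E|$ and entries at most $|V|+|\Sigma|$. Lexicographic sorting takes time linear in the number of strings, their total length, and the range of the entries [1, Section 3.2]. Hence $r_{j+1}$ is obtained in time $O(|G|)$. ▫

**Extracting a template.** Given a guess $k$ for the size of the dual, Algorithm 1 follows successors of highest rank and identifies the nodes with equal $r_k$.

**Algorithm 1** Extraction – $candidate(G,S,k)$.

```
Input: graph G, sample S with a negative example, integer k ≥ 1
Output: template with at most k nodes, or fail
1: compute r_0, ..., r_{2k}
2: let x_ε be a negative node with maximal r_{2k};  U := {ε}
3: for each u in U, in order of insertion, do
4:   for each label a leaving x_u, in increasing order, do
5:     let y be an a-successor of x_u with maximal r_{2k-|u|-1}
6:     if r_k(y) = r_k(x_v) for some v in U then add edge (u,a,v)
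7:     else if |U| < k then insert ua in U; x_{ua} := y; add edge (u,a,ua)
8:     else return fail
9: return the template with nodes U and root ε
```

The set $U$ is prefix-closed and has at most $k$ words. So $|u|\le k-1$, and the index in line 5 is at least $k$. The nodes $x_u$ have distinct ranks $r_k$ and are therefore distinct. Thus lines 3–8 inspect each edge at most once, and the output $H$ has at most $|V|$ nodes and $|E|$ edges. With a table indexed by $r_k$ for line 6, the total time is $O(k|G|)$.

The canonical DFA of $q_H$ is obtained within the same bound. Inside a template, $T_k(s)$ is the set of all paths of $s$ of length at most $k$. By Moore's theorem, computing $r_k$ in $H$ and merging nodes of equal rank minimizes $H$. We then add the final state and drop the dead state, if any.

**Checking the template.** Algorithm 2 doubles $k$ until the template describes exactly the paths of the negative nodes.

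**Algorithm 2** Learning algorithm – $learner(G,S)$.

```
Input: graph G, sample S
Output: query consistent with S, or null
1: if S has no negative example then return ε
2: for k = 1, 2, 4, ... while k < 2|V| do
3:   H := candidate(G,S,k)
4:   if H ≠ fail, some negative node carries paths(H),
        and q_H is consistent with S then return q_H
5: return null
```

We illustrate the algorithm on $(a\cdot b)^*\cdot c$, the running query of [5]. Its dual has root $x$ and edges
$$x\xrightarrow{a}y,\quad x\xrightarrow{b}z,\quad y\xrightarrow{b}x,\quad y\xrightarrow{a,c}z,\quad z\xrightarrow{a,b,c}z.$$
Add a distracting node $t$ with $x\xrightarrow{a}t\xrightarrow{a}z$, and label $x$ negative. The guesses $k=1$ and $k=2$ fail. For $j\ge3$, the ranks $r_j$ order the nodes as $x<t<y<z$. For $k=4$, line 5 of Algorithm 1 therefore prefers $y$ to $t$, and the dual is recovered.

### 3.3 Learnability results

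For an arbitrary node, $T_j(x)$ depends on how the alphabet happens to be ordered. For the nodes that the algorithm visits on a characteristic input, we show that it is a truncated residual of $K_q$.

Given a nonempty prefix-closed language $R$, call $x$ *$j$-tight for $R$* if $paths_G(x)\subseteq R$ and $x$ carries $R^{\le j}$.

**Lemma 3.3** *Let $x$ be $j$-tight for $R$.*

1. *$T_i(x)=R^{\le i}$ for all $i\le j$.*
2. *If $j\ge1$, the labels leaving $x$ are exactly the symbols $a\in R$. For each of them, every $a$-successor of $x$ with maximal $r_{j-1}$ is $(j-1)$-tight for $a^{-1}R$.*

PROOF. The node $x$ carries $R^{\le i}$, and every trie in $\Sigma^{\le i}$ that it carries is a subset of $R^{\le i}$. Since $\prec$ extends inclusion, the first item follows.

The claim on labels follows from $R^{\le1}\subseteq paths_G(x)\subseteq R$. Let $y$ be an $a$-successor with maximal $r_{j-1}$. Then $paths_G(y)\subseteq a^{-1}R$. By (1) and the first item,
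$$T_{j-1}(y)=a^{-1}T_j(x)=(a^{-1}R)^{\le j-1},$$
and $y$ carries this trie. ▫

**Lemma 3.4** *Let $q\ne\varepsilon$ and let $m$ be the number of nodes of $D_q$. Assume that $q$ selects no node of $S_-$ and that some node of $S_-$ carries $K_q^{\le2k}$. Then the output of $candidate(G,S,k)$ depends only on $q$ and $k$. If $k\ge m$, this output is $D_q$ up to renaming, and $m\le|V|$.*

PROOF. Write $K=K_q$. Every negative node $x$ has $paths_G(x)\subseteq K$, hence $T_{2k}(x)\subseteq K^{\le2k}$. Equality holds for at least one negative node, so it holds for $x_\varepsilon$. Thus $x_\varepsilon$ is $2k$-tight for $K$.

By induction and Lemma 3.3(2), each $x_u$ is $(2k-|u|)$-tight for $u^{-1}K$. Moreover, line 4 ranges over the symbols $a$ with $ua\in K$, and the node $y$ in line 5 is $(2k-|u|-1)$-tight for $(ua)^{-1}K$. All these indices are at least $k$. By Lemma 3.3(1), the test in line 6 is therefore equivalent to
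$$((ua)^{-1}K)^{\le k}=(v^{-1}K)^{\le k}.$$
So the evolution of $U$ and of the edges depends only on $K$ and $k$.

If $k\ge m$, Moore's theorem makes this test equivalent to $(ua)^{-1}K=v^{-1}K$. The algorithm then performs a breadth-first traversal of $D_q$, inserts one word per residual, and does not fail. The $m$ nodes $x_u$ are distinct, so $m\le|V|$. ▫

**Theorem 3.5** *The algorithm learner is sound with abstain and robustly complete for the class of all path queries. More precisely:*

1. *It runs in time $O(|V|\cdot|G|)$ on every input.*
2. *If $q\neq\varepsilon$ is consistent with $S$ and some negative node carries $K_q$, it returns $q$ in time $O(|q|\cdot|G|)$.*
3. *Every query $q$ has a characteristic pair with at most $|q|$ nodes and at most one example. On each extension of this pair consistent with $q$, the running time is $O(|q|\cdot|G|)$.*

PROOF. *Soundness* follows from line 4 and from the fact that $\varepsilon$ selects every node. By Section 3.2 and Lemma 2.1, the iteration for $k$ takes time $O(k|G|)$. Since $k$ doubles, all iterations up to $k$ together take time $O(k|G|)$. This proves the first item.

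For the second item, the hypotheses give $paths_G(S_-)=K_q$. Suppose that some iteration returns $q_H$. A negative node carries $paths(H)$, so $paths(H)\subseteq K_q$. The query $q_H$ selects no negative node, so $K_q\subseteq paths(H)$. Hence $q_H=q$.

It remains to see that an answer comes early enough. Let $m\le|q|$ be the number of nodes of $D_q$, and let $k^*$ be the least power of two with $k^*\ge m$. By Lemma 3.4, $candidate(G,S,k^*)=D_q$ and $k^*<2m\le2|V|$. This template passes line 4. So $q$ is returned no later than iteration $k^*$, in time $O(m|G|)$.

For the third item, let $q\ne\varepsilon$ and take $D_q$ with its root labeled negative. This pair is consistent with $q$. The root carries $K_q$, hence so does its image in any extension, and the second item applies. For $q=\varepsilon$, take the empty pair. No sample consistent with $\varepsilon$ has a negative example, so line 1 answers. ▫

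Three observations complement the theorem.

First, the proof does not use injectivity. The guarantee also survives merging nodes, as long as the sample stays consistent with $q$.

Second, the condition in item 2 is exact: by line 4, it holds whenever the algorithm returns $q\ne\varepsilon$. When the answer is *null*, the input can be passed to any other sound learner without losing completeness.

Third, the paths may be spread over several nodes. In the manner of [13], build a graph on the nonempty sets of at most $w$ nodes, with an $a$-edge from $X$ to $Y$ if every node of $Y$ is an $a$-successor of a node of $X$. The paths of $X$ are $paths_G(X)$. Labeling the positive singletons $+$ and the subsets of $S_-$ with $-$ therefore preserves the consistent queries. On this graph, *learner* takes time $|G|^{O(w)}$ and succeeds as soon as a negative set carries $K_q$. For $w=|V|$, this just means $paths_G(S_-)=K_q$.

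## 4. LEARNING FROM ACYCLIC EXAMPLES

Duals usually have cycles, whereas some data, such as workflow executions, do not. For $q\neq\varepsilon$, the *unfolding* $D_q^{\ell}$ has nodes $(R,i)$, for $R$ a node of $D_q$ and $0\le i\le\ell$. It has an $a$-edge from $(R,i)$ to $(R',i+1)$ for each edge $(R,a,R')$ of $D_q$ and each $i<\ell$. It is acyclic, and its root $(K_q,0)$ carries $K_q^{\le\ell}$ and has no other paths.

If a bound $n\ge|q|$ is given, as in [5], we can run $candidate(G,S,n)$ and test the result for consistency. By Lemma 3.4, the negative root of $D_q^{2n}$ is then robustly characteristic on its own.

Without a bound, the wrong candidates produced for small $k$ must be refuted. Those that select too much can all be refuted by one negative node. To refute the others with one positive node, Algorithm 3 retains only candidates that form a chain.

**Algorithm 3** Learning from acyclic examples – $learner^{dag}(G,S)$.

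```
1: if S has no negative example then return ε
2: p := the empty query
3: for k = 1, 2, 4, ... while k < 2|V| do
4:   H := candidate(G,S,k)
5:   if H ≠ fail, q_H selects no negative node, and p ⊑ q_H then
6:     p := q_H
7:     if p selects every positive node then return p
8: return null
```

**Theorem 4.1** *The algorithm $learner^{dag}$ is sound with abstain, runs in time $O(|V|\cdot|G|)$, and is conservatively complete. Every query $q$ has an acyclic characteristic pair with $O(|q|^2)$ nodes, at most one negative example, and at most one positive example. On its conservative extensions consistent with $q$, the running time is $O(|q|\cdot|G|)$.*

PROOF. Soundness follows from lines 1, 5, and 7. We store $p$ as a template. We have $p\sqsubseteq q_H$ iff $p$ does not select the root of the graph $H$. By Lemma 2.1, iteration $k$ again takes time $O(k|G|)$.

The query $\varepsilon$ is handled as before. Let $q\ne\varepsilon$, and define $m$ and $k^*<2m$ as in the proof of Theorem 3.5. Start with $D_q^{2k^*}$ and label its root negative. For each power of two $k\le k^*$, let $H_k$ be the output of *candidate* on this pair. If $H_k\ne$ *fail*, put $q_k=q_{H_k}$, and call $k$ *good* if $q_k\sqsubseteq q$ and *bad* otherwise. Lemma 3.4 gives $q_{k^*}=q$.

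*The negative example.* For each bad $k$, take a shortest word $w_k\in K_q\setminus paths(H_k)$. Its proper prefixes are paths of both $D_q$ and $H_k$. They lead to distinct pairs of nodes, since otherwise a factor of $w_k$ could be removed. Hence $|w_k|\le km$. Attach to the root a fresh chain of edges spelling $w_k$. The root is now selected by $q_k$, and all its paths remain in $K_q$.

*The positive example.* Start from the empty query $p_0$. Scan the good $k$ in increasing order, and keep $q_k$ if the last query kept is $\sqsubseteq q_k$. This gives a chain
$$p_0\sqsubseteq p_1\sqsubseteq\dots\sqsubseteq p_t=q.$$
It ends in $q$ because every query kept is $\sqsubseteq q=q_{k^*}$.

If $q$ is empty, all members equal $q$ and we add nothing. Otherwise, let $p_i$ be the last member different from $q$, and take a shortest word $w\in K_{p_i}\setminus K_q$. As above, $|w|\le k^*m$. Add a disjoint chain spelling $w$ and label its first node positive. This node is selected by $q$. Its paths lie in $K_{p_i}$, so none of $p_0,\dots,p_i$ selects it.

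The resulting graph is acyclic and has at most $m(2k^*+1)+2k^*m+1=O(m^2)$ nodes.

*Completeness.* Consider a conservative extension consistent with $q$. By Lemma 3.4, line 4 produces $H_k$ in every iteration $k\le k^*$, and $k^*<2|V|$. For bad $k$, the query $q_k$ selects the negative root and is discarded. For good $k$, it selects no negative node, because $q_k\sqsubseteq q$. So $p$ takes the values $p_1,p_2,\dots$ in turn. Our positive node has acquired no new paths, so line 7 rejects every value different from $q$. The value $q$ is reached by iteration $k^*$ and is returned. ▫

## 5. LOWER BOUNDS

The results of this section concern arbitrary learners. The alphabet contains at least two symbols $a$ and $b$.

### 5.1 Size of characteristic pairs

For a conservatively complete learner, two distinct queries cannot each be consistent with the characteristic sample of the other. Otherwise the learner would have to return both on the disjoint union of the two pairs. In particular, at most one query has an empty characteristic sample, so the single example in Theorem 3.5 is optimal. The two examples in Theorem 4.1 are optimal as well.

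**Proposition 5.1** *No conservatively complete learner has, for every query, an acyclic characteristic pair with at most one example.*

PROOF. Assume the contrary. For a finite nonempty set $I$ of positive integers, let $q_I$ have language $\{a^ib\mid i\in I\}$ and characteristic sample $CS_I$. Say that $I$ *admits* $J$ if $q_J$ is consistent with $CS_I$. Distinct sets cannot admit each other.

If $CS_I$ is a positive example, that node has a path $a^{c(I)}b$ for some $c(I)\in I$. Then $I$ admits every $J$ that contains $c(I)$. If $CS_I$ has no positive example, then $I$ admits every $J$ whose elements outside $I$ are large enough, because an acyclic graph has finitely many paths.

If some $CS_B$ has no positive example, fix such a set $B$ and two large integers $i,j\notin B$. Otherwise let $B=\emptyset$, $i=1$, and $j=2$. Let $J$ be any of $B\cup\{i\}$, $B\cup\{j\}$, and $B\cup\{i,j\}$.

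We claim that $CS_J$ is a positive example with $c(J)\notin B$. This is clear if $B=\emptyset$. Otherwise $B$ admits $J$, so $J$ does not admit its subset $B$, and the claim follows.

Hence $c(B\cup\{i\})=i$ and $c(B\cup\{j\})=j$. By symmetry we may assume $c(B\cup\{i,j\})=i$. Then $B\cup\{i\}$ and $B\cup\{i,j\}$ admit each other, a contradiction. ▫

One may wonder whether a negative example as rich as the dual is really needed. Call $q$ *guarded* if $b\in L(q)$ and $b$ occurs in no other word of $L(q)$.

**Lemma 5.2** *For a robustly complete learner and a guarded query $q$, every word of $K_q$ is a path of some negative example of $CS_q$.*

PROOF. Suppose that $w\in K_q$ is not such a path. If $w$ ends in $b$, replace it by $wa$, which has the same two properties because $q$ is guarded. Let $q'\ne q$ be the query defined by $L(q)\cup\{w\}$. Both queries are consistent with $CS_q$.

In $G_{q'}$, add a $b$-edge from every positive example to a fresh node. These examples are now selected by both queries. The old paths of the negative examples avoid $L(q)\cup\{w\}$. Their new paths end in $b$ and have length at least 2, so they avoid this set too.

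The disjoint union of this pair with $(G_q,CS_q)$ extends both characteristic pairs and is consistent with both queries. This is a contradiction. ▫

**Proposition 5.3** *For every robustly complete learner:*

1. *For $n\ge3$, the query $b+a^{n-1}$ has size $n$, and its characteristic graph has a cycle and at least $n$ nodes.*
2. *If $\Sigma$ has a third symbol $c$, the characteristic graph of $b+(a+c)^*\cdot a\cdot(a+c)^{\ell-1}\cdot c$ has at least $2^\ell$ nodes.*

PROOF. In prefix-free form both queries are guarded, so Lemma 5.2 applies.

For the first, some negative example $x_0$ starts a walk $x_0,\dots,x_{n-2}$ spelling $a^{n-2}$. None of these nodes lies on a cycle of $a$-edges, since $x_0$ has no path $a^{n-1}$. In particular they are distinct. All words $aba^j$ belong to $K_q$, so the graph does contain a cycle of $a$-edges. This cycle provides an $n$-th node.

For the second, let $u,v\in\{a,c\}^\ell$. Then $uv\in K_q$ iff no position holds $a$ in $u$ and $c$ in $v$. So each word $uu$ is spelled by a walk from a negative example. Let $x_u$ be the middle node of this walk. If $x_u=x_v$, both $uv$ and $vu$ are paths of negative examples, which forces $u=v$. ▫

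Thus the number of nodes in Theorem 3.5 is exactly optimal in the worst case. Moreover, DFA size cannot be replaced there by the length of a regular expression.

### 5.2 Learning time

In the *Orthogonal Vectors* problem, we are given two sets $A,B$ of $N$ vectors in $\{0,1\}^d$ and ask whether some $u\in A$ and $v\in B$ have inner product 0. The *OV hypothesis* states that, for every $\delta>0$, this cannot be decided in time $O(N^{2-\delta}\,\mathrm{poly}(d))$. It follows from the Strong Exponential Time Hypothesis [20].

**Proposition 5.4** *Consider a learner over a binary alphabet that is sound with abstain and conservatively complete, with characteristic pairs computable from the query in polynomial time. Under the OV hypothesis, there is no $\delta>0$ such that, for all $q$, it runs in time $O(|q|^{1-\delta}|G|)$ on the conservative extensions of $(G_q,CS_q)$ consistent with $q$.*

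PROOF. Suppose that such a $\delta$ exists. We may take $\delta<1$. Choose a constant $\gamma\ge2$ such that the canonical DFA of $s$ words of length $d$, and its characteristic pair, are computable in time $O((sd)^\gamma)$.

Build a graph $G_B$ with a negative root. For each $v\in B$, attach to the root a chain of $d$ steps. Step $i$ has an edge labeled 0, and also an edge labeled 1 if $v_i=0$. The paths of length $d$ from the root are exactly the vectors orthogonal to some member of $B$.

Split $A$ into $O(N/s)$ blocks of at most $s=\lceil N^{1/\gamma}\rceil$ vectors. View a block as a query $q$, of size at most $sd+1$. Run the learner on the disjoint union of $(G_q,CS_q)$ and $G_B$, which has size $N\,\mathrm{poly}(d)$, and stop it when the assumed time bound expires.

If no vector of the block is orthogonal to a member of $B$, the input is consistent with $q$, and the learner returns $q$ in time. Otherwise soundness prevents it from returning $q$. So we solve the instance in time
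$$O(N/s)\cdot s^{1-\delta}N\,\mathrm{poly}(d)=O(N^{2-\delta/\gamma}\,\mathrm{poly}(d)).\qquad▫$$

Finally, "carries $K_q$" in Theorem 3.5 cannot be weakened to "has all the paths in $K_q$".

**Proposition 5.5** *Unless P = PSPACE, no algorithm returns $q$ in time polynomial in $|q|+|G|$ on all pairs $(G,S)$ consistent with $q$ such that $paths_G(S_-)=K_q$.*

PROOF. Over $\Sigma=\{a,b\}$, deciding whether $paths_G(x)=\Sigma^*$ is PSPACE-hard, since it is universality for NFAs with all states final [12, Lemma 2]. Add a new node with a single $a$-edge to $x$, and make it the only example, a negative one. Its paths form a prefix-closed regular language, which is $K_q$ for a unique $q$. We have $q=b$ iff $paths_G(x)=\Sigma^*$. It suffices to run the algorithm for the time allowed for the query $b$ and see whether it returns $b$. ▫

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that path queries are learnable with abstain without any bound on their size, from one example, in the time needed to evaluate them. The example stays characteristic in every consistent supergraph. With acyclic graphs and conservative extensions, two examples are necessary and sufficient.

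We do not know whether the $O(n^2)$ nodes of the acyclic construction are needed. Our results are also purely theoretical, and it remains to be measured how often real databases contain a negative node that carries enough of $K_q$. In the interactive scenario of [5], the ranks could help choose which node to show to the user.

## APPENDIX

## A. BINARY AND HIGHER-ARITY SEMANTICS

A *binary* query is a regular language $L$, not necessarily prefix-free. It selects $(x,y)$ if some walk from $x$ to $y$ spells a word of $L$. A sequence $(L_1,\dots,L_r)$ of nonempty regular languages selects $(x_0,\dots,x_r)$ if each $L_i$ selects $(x_{i-1},x_i)$. Its size is the total size of the canonical DFAs. Definition 3.1 applies with tuples as examples. The following result removes the size bound from [5, Corollary B.1].

**Corollary A.1** *Binary queries have a polynomial-time learner that is sound with abstain and robustly complete, with at most two examples per characteristic sample. The same holds for sequences of $r$ languages, with at most $2r+1$ examples.*

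PROOF. *Binary queries.* Take a disjoint copy $\bar\Sigma$ of the alphabet and let
$$K^L=\Sigma^*\cup\{u\bar a\mid u\in\Sigma^*,\ a\in\Sigma,\ ua\notin L\}.$$
This language is regular and prefix-closed, so it is $K_q$ for a path query $q$ over $\Sigma\cup\bar\Sigma$. For a node $t$, let $G[t]$ be $G$ with a fresh node $\bot$ and an edge $(x,\bar a,\bot)$ for each edge $(x,a,t)$. If $L$ does not select $(s,t)$, then $paths_{G[t]}(s)\subseteq K^L$.

The characteristic graph is the complete minimal DFA of $L$, with initial state $s_0$, together with a fresh node $t_0$. We add an edge $(x,a,t_0)$ whenever the $a$-transition of $x$ leads to a non-final state, and we label $(s_0,t_0)$ negative. If $\varepsilon\notin L$, we also add an isolated node $z$ and label $(z,z)$ negative.

In every extension consistent with $L$, the node $s_0$ carries $K^L$ in $G[t_0]$. Also, every word outside $L$ links a negative pair, so every consistent language is contained in $L$.

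The learner tries each negative pair $(s,t)$ and each $k\le|V|+1$. It runs *candidate* on $G[t]$ with $s$ as the only negative node. From a resulting template $H$ it forms
$$L_H=\{ua\mid u\in\Sigma^*,\ a\in\Sigma,\ u\bar a\notin paths(H)\},$$
and adds $\varepsilon$ iff no negative pair has the form $(x,x)$. This language has a DFA with $O(k)$ states. The learner returns $L_H$ if $s$ carries $paths(H)$ in $G[t]$ and $L_H$ is consistent with the sample. If no attempt succeeds, it returns *null*. It is sound and runs in polynomial time.

On an extension consistent with $L$, any accepted $H$ has $paths(H)\subseteq K^L$. Together with the rule for $\varepsilon$, this gives $L\subseteq L_H$. Consistency gives $L_H\subseteq L$. By Lemma 3.4, some attempt with $(s_0,t_0)$ succeeds. Hence the answer is $L$.

*Sequences.* Let $J=\{j\mid L_j=\{\varepsilon\}\}$. Call a pair $(x,y)$ *full* if, for some node $z$ and all symbols $a$, the graph has the edges $(x,a,y)$, $(x,a,z)$, $(z,a,z)$, and $(z,a,y)$. A full pair is selected by every $L_j$ with $j\notin J$.

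Take one positive tuple, along a chain spelling $w_1\cdots w_r$, where $w_j\in L_j$ and $w_j\ne\varepsilon$ for $j\notin J$. For each $i$ and each binary example for $L_i$, build a negative tuple on fresh nodes. Position $i$ holds that example, with its graph. Each other position $j$ holds two equal nodes if $j\in J$, and otherwise a full pair of distinct nodes with a fresh $z$. No walk that leaves the graph at position $i$ returns to it, so the tuple is indeed negative.

On a consistent extension, the learner recovers $J$ as the set of positions where all positive tuples have equal nodes. This step uses injectivity. For each $i$, it collects the pairs at position $i$ of those negative tuples whose other positions $j$ hold equal nodes for $j\in J$ and full pairs for $j\notin J$. These pairs are not selected by $L_i$, and they include its characteristic examples. The binary learner therefore returns $L_i$. On an arbitrary input, the learner returns the resulting sequence if all its components are defined and nonempty and it is consistent with the sample, and *null* otherwise. ▫
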